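# A sharp correlation threshold for penalized zero-variance discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse zero-variance discriminant analysis (SZVD) seeks a discriminant vector of small $\ell_1$-norm in the null space of the sample within-class covariance matrix. We study when such a vector estimates the Bayes direction. For $n$ observations of $p\gg n$ standardized features, we prove that the zero-variance vector of least $\ell_1$-norm is consistent for every approximately sparse Bayes direction and every correlation matrix with eigenvalues at most $(p/n)^\alpha$, $\alpha<1/2$. No lower bound on the eigenvalues is needed, and the statement fails for every $\alpha>1/2$. For sufficiently sparse directions the squared error has exact order $1/\log(p/n)$. The classes may be scale mixtures of Gaussians without finite moments, and we also find the sharp exponent in the presence of strong common factors. The consistent vector is a stationary point of the nonconvex SZVD problem. In contrast, global maximizers of that problem are inconsistent for every value of the penalty parameter, under a nondegeneracy condition. The same threshold governs benign overfitting of basis pursuit with correlated Gaussian designs.

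## 1 Introduction

Fisher's linear discriminant analysis separates two classes by projecting onto a direction along which their means are far apart relative to their spread. When features outnumber observations, there are directions in which the training classes have no spread at all. Zero-variance discriminant analysis [14] searches only among these directions. It fits the training labels perfectly, so it is not clear that it can classify new observations well.

We begin with notation. The observations $x_1,\dots,x_n\in\mathbb R^p$ are divided into classes $C_1,C_2$ with sample means $\hat\mu_1,\hat\mu_2$. With $\hat\delta=\hat\mu_1-\hat\mu_2$, the within-class and between-class covariance matrices are
$$W=\frac1n\sum_{l=1}^2\sum_{i\in C_l}(x_i-\hat\mu_l)(x_i-\hat\mu_l)^T,\qquad B=\frac{|C_1||C_2|}{n^2}\,\hat\delta\hat\delta^T .$$
The SZVD method of Ames and Hong [3], with unit weights and the identity dictionary, computes stationary points of
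$$\max\left\{\tfrac12w^TBw-\gamma\|w\|_1:\ Ww=0,\ \|w\|\le1\right\},\qquad\gamma>0. \tag{1.1}$$
For small $\gamma$, these include positive multiples of the solutions of the tuning-free linear program
$$\min\left\{\|w\|_1:\ Ww=0,\ \hat\delta^Tw=1\right\}. \tag{1.2}$$
Ames and Hong close their paper by asking when their method classifies correctly and finds the relevant features.

We make two main contributions. First, we prove that (1.2) is consistent under an explicit condition on the spectrum of the population covariance (Section 3). For standardized features, eigenvalues up to $(p/n)^{\alpha}$ with $\alpha<1/2$ are allowed, and the eigenvectors are unrestricted. The proof rests on a tail bound for individual Lasso coefficients that holds for every design. It also gives a theorem for basis pursuit in regression (Section 4).

Second, we establish three limits of the method (Section 5). The exponent $1/2$ cannot be increased. The rate $1/\log(p/n)$ cannot be improved by any comparably sparse zero-variance vector. Finally, solving (1.1) to global optimality gives an inconsistent direction, even for well-conditioned covariances.

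## 2 Discriminant Analysis and Interpolation in High Dimensions

### 2.1 Penalized Linear Discriminant Analysis

Consistency and feature selection are well understood for sparse discriminant methods that do not interpolate; see Cai and Liu [7] and Kolar and Liu [13]. The constraint $Ww=0$, also called data piling [2], places SZVD outside that theory. Gaynanova, Booth and Wells [10] showed that $\ell_1$-penalized eigenproblems can fail to produce very sparse solutions. Our result on global maximizers is a statistical counterpart of their observation. Convergence of splitting methods for nonconvex problems such as (1.1) is studied in [16, 22]. Our results do not depend on the choice of algorithm.

### 2.2 Minimum-Norm Interpolation

Problem (1.2) is a relative of basis pursuit, the interpolator of least $\ell_1$-norm. The closest earlier result is due to Wang, Donhauser and Yang [21]. They proved that basis pursuit has prediction error asymptotic to $\sigma^2/\log(p/n)$ for isotropic Gaussian features, sparse signals and noise variance $\sigma^2$. Kur and Pathak [15] refined this, and Su, Li and Liu [17] studied spiked isotropic designs. The consistency theorem of Koehler et al. [12] for basis pursuit requires a splitting of the covariance with a diagonal tail. Other norms and distributions are treated through splittings of the features in [1, 5]. Barzilai and Shamir [5] also show that $\ell_1$-interpolation can fail for Rademacher features, so some distributional assumption is needed.

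To our knowledge, the sharp spectral condition for arbitrarily correlated features was not known. For comparison, when the features are standardized, the variance of the least $\ell_2$-norm interpolator vanishes as soon as all eigenvalues are $o(p/n)$ [4]. The threshold for the $\ell_1$-norm turns out to be the square root of this one.

Our use of Gaussian comparison follows [12, 21]. Passing from rare events to high Hermite degree by hypercontractivity is a standard route to superconcentration [8, 18], and a related inequality is applied to isotropic basis pursuit in [15]. The ingredient that handles arbitrary correlations is Lemma 3.1.

### 2.3 Penalized Zero-Variance Analysis under an Elliptical Model

A feasible point $w$ of (1.1) is *stationary* if there are $s\in\partial\|w\|_1$ and $\nu\ge0$ with
$$Bw-\gamma s-\nu w\perp\operatorname{Null}(W),\qquad \nu(1-\|w\|)=0. \tag{2.1}$$
If $\hat w$ solves (1.2), duality gives $s\in\partial\|\hat w\|_1$ with $s-\|\hat w\|_1\hat\delta\perp\operatorname{Null}(W)$. Hence $\gamma\|\hat w\|_1\hat w/(\hat w^TB\hat w)$ satisfies (2.1) with $\nu=0$, and it is feasible for small $\gamma$. We call a feasible point of (1.2) an *$\eta$-solution* if its $\ell_1$-norm is at most $1+\eta$ times the minimum.

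We assume that
$$x_i=\mu_l+\xi_iVz_i\quad(i\in C_l),\qquad V=\Sigma^{1/2},$$
where $\Sigma$ is positive semidefinite, the $z_i$ are independent standard Gaussian vectors, and the radii $\xi_i>0$ are arbitrary and unknown. Random radii independent of the $z_i$ are covered by conditioning. This includes all multivariate $t$ distributions.

Write $\|w\|_\Sigma=\|Vw\|$. Suppose that $\mu_1-\mu_2=\Delta\Sigma\beta$ with $\|\beta\|_\Sigma=1$ and $\Delta>0$. Then $\beta$ is the Bayes direction and $\Delta$ is the Mahalanobis distance between the classes. Put
$$b(w)=w^T\Sigma\beta,\qquad d(w)=\|w-b(w)\beta\|_\Sigma,\qquad \operatorname{err}(w)=\left\|\frac{w}{\|w\|_\Sigma}-\beta\right\|_\Sigma^2,$$
with $\operatorname{err}(w)=2$ if $\|w\|_\Sigma=0$. Note that $\|w\|_\Sigma^2=b(w)^2+d(w)^2$ and $d(w)^2\le\operatorname{err}(w)\|w\|_\Sigma^2$. Finally, define
$$N_l=\sum_{i\in C_l}\xi_i^{-2},\qquad \frac1N=\frac1{N_1}+\frac1{N_2},\qquad m=n-1,\qquad \omega=\frac{\sqrt{m/N}}{\Delta}.$$
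The law of the feasible set of (1.2) depends on the radii only through $\omega$.

**Lemma 2.1.** *There is an $m\times p$ matrix $G$ with independent standard Gaussian entries such that $Ww=0$ if and only if $GVw=\sqrt m\,a(w)e_1$ for some real number $a(w)$. In that case*
$$\hat\delta^Tw=\Delta\big(b(w)+\omega a(w)\big). \tag{2.2}$$

*Proof.* Let $Z$ have rows $z_i^T$. Let $u_l\in\mathbb R^n$ have entries $1/(\xi_i\sqrt{N_l})$ on $C_l$ and zero elsewhere, so that $u_1,u_2$ are orthonormal. We have $Ww=0$ exactly when $x_i^Tw$ is constant on each class, that is, when $ZVw=c_1u_1+c_2u_2$ for some $c_1,c_2$. Then
$$\hat\mu_l^Tw=\mu_l^Tw+c_l/\sqrt{N_l}. \tag{2.3}$$
Let $o_1=\sqrt N(u_1/\sqrt{N_1}-u_2/\sqrt{N_2})$, a unit vector, and let $o_2,\dots,o_m$ be an orthonormal basis of $\{u_1,u_2\}^\perp$. Take $G$ with rows $o_i^TZ$. The first claim follows, and (2.3) gives $\hat\delta^Tw=\Delta b(w)+o_1^TZVw/\sqrt N$, which is (2.2). ∎

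## 3 Consistency of Penalized Zero-Variance Discriminant Analysis

### 3.1 Main Results

All quantities may depend on $n\to\infty$, and "w.h.p." means with probability tending to one. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$, and put $L=\log(p/n)$. We use the following assumptions.

**(A1)** $L\to\infty$, $L=o(n)$, and $\max_j\Sigma_{jj}\le1$.

**(A2)** There are constants $\tau\in(0,1]$ and $0<\alpha<\tau/(1+\tau)$, and integers $0\le r=o(n)$, such that
$$\sum_{i>r}\lambda_i\ge(\tau-o(1))\,p,\qquad\lambda_{r+1}\le (p/n)^\alpha. \tag{3.1}$$

**(A3)** $\omega$ is bounded, and
$$A:=\min_{\beta'\in\mathbb R^p}\left\{\|\beta'-\beta\|_\Sigma^2+\|\beta'\|_1\sqrt{L/n}\right\}\to0 .$$

For a correlation matrix with $\lambda_1\le(p/n)^\alpha$ and $\alpha<1/2$, (A2) holds with $r=0$ and $\tau=1$. In general it permits $r$ arbitrarily strong factors.

If the radii are i.i.d., both classes have size of order $n$, and $\Delta$ is bounded below, then $\omega$ is almost surely bounded by the law of large numbers. This needs no moment condition. If $\lambda_p$ is bounded below and $\beta$ has $s$ nonzero entries, then $A=O(\sqrt{sL/n})$, so $s\log(p/n)=o(n)$ suffices.

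Throughout, $c$ and $C$ are positive constants that depend only on the constants in the hypotheses, and $\Phi$ is the standard normal distribution function.

**Theorem 3.1.** *Assume (A1)–(A3). Then w.h.p. (1.2) is feasible and, for all $\eta\in[0,1]$, every $\eta$-solution $w$ satisfies*
$$\operatorname{err}(w)\le C\left(\frac1{\log(p/n)}+\frac rn+A+\eta\right). \tag{3.2}$$
*Moreover, $\|\Delta(1+\omega^2)w-\beta\|_\Sigma^2$ obeys the same bound.*

Two corollaries address classification and feature selection. In both, $\hat w$ is the solution of (1.2) of least Euclidean norm.

**Corollary 3.1.** *Assume also that $N_1/N_2\to1$. Let a new observation be $x=\mu_l+\xi Vz$, where $l$ is uniform on $\{1,2\}$, $\xi>0$ has any law, $z$ is standard Gaussian, and all three are independent. Assign $x$ to the class with the nearest centroid after projection onto $\hat w$. Given the training data, the error rate of this rule exceeds the Bayes error by $o_P(1)$.*

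*Proof.* The two class densities are the same decreasing function of the Mahalanobis distance, so the Bayes error is $\mathbb E\,\Phi(-\Delta/(2\xi))$. Put $w=\Delta\hat w$ and $o_0=(\sqrt{N_1}u_1+\sqrt{N_2}u_2)/\sqrt{N_1+N_2}$. By (2.2) and (2.3), the error in the projected midpoint is
$$e:=\frac12\sum_{l=1}^2(\hat\mu_l-\mu_l)^Tw=\frac{\Delta(1-b(w))}2\cdot\frac{N_2-N_1}{N_1+N_2}+\frac{o_0^TZVw}{\sqrt{N_1+N_2}} .$$
The row $o_0^TZ$ is independent of $G$, which determines $w$. Hence the last term is $O_P(\Delta\|w\|_\Sigma/\sqrt n)$. Theorem 3.1 gives $c\le\|w\|_\Sigma\le C$ w.h.p. and $b(w)/\|w\|_\Sigma\to1$ in probability. The error rate is the average over both signs of
$$\mathbb E_\xi\,\Phi\left(-\frac{\Delta b(w)/2\pm e}{\xi\|w\|_\Sigma}\right)=\mathbb E_\xi\,\Phi\left(-(1+o_P(1))\frac{\Delta}{2\xi}\right).$$
The claim follows because $\sup_x|\Phi(kx)-\Phi(x)|\to0$ as $k\to1$. ∎

**Corollary 3.2.** *Assume (A1)–(A3) and $c\le\lambda_p\le\lambda_1\le C$. Suppose that $\beta$ has $s$ nonzero entries, each of magnitude at least $2c_0\|\beta\|/\sqrt s$, where $c_0>0$ is fixed. Then $\{j:|\hat w_j|>c_0\|\hat w\|/\sqrt s\}$ differs from the support of $\beta$ in $o_P(s)$ indices.*

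*Proof.* Each wrong index contributes at least $c_0^2/s$ to $\big\|\hat w/\|\hat w\|-\beta/\|\beta\|\big\|^2$, which is at most $C\operatorname{err}(\hat w)$. ∎

We prove Theorem 3.1 in three steps. We first study the Lasso with design $V$ and a pure noise response. We then use Gaussian comparison to relate the $\ell_1$-norm on $\operatorname{Null}(W)$ to a population Euclidean norm. The theorem follows by minimizing the latter norm. Put
$$K=(p/n)^\alpha,\qquad\varepsilon_0=\sqrt{L/n},\qquad\varepsilon=\frac1L+\frac rn+\varepsilon_0 .$$

### 3.2 The Lasso Applied to Pure Noise

We use three facts about the standard Gaussian measure [6].

- *Isoperimetry.* If a Borel set has measure $\Phi(x)$, its open $u$-neighborhood has measure at least $\Phi(x+u)$.
- *Hermite expansion.* If $F=\sum_kF_k$ is Lipschitz, with $F_k$ its component of degree $k$, then $\mathbb E\|\nabla F\|^2=\sum_kk\,\mathbb EF_k^2$. In particular, a 1-Lipschitz function has variance at most one.
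- *Hypercontractivity.* For $0<\rho<1$, the operator $T_\rho F=\sum_k\rho^kF_k$ satisfies $\|T_\rho F\|_{L^2}\le\|F\|_{L^{1+\rho^2}}$.

Let $h\sim N(0,I_p)$ and $g=Vh$. For $t>0$, let $w_t(h)$ be the minimizer of $\frac12\|h-Vw\|^2+t\|w\|_1$ of least Euclidean norm. Write $f_t=Vw_t$ for the fit and $y_t=h-f_t$ for the residual. All three are odd functions of $h$. The optimality condition $Vy_t\in t\,\partial\|w_t\|_1$ gives
$$g^Tw\le t\|w\|_1+f_t^TVw\quad\text{for all }w,\qquad g^Tw_t=t\|w_t\|_1+\|f_t\|^2. \tag{3.3}$$

The residual is the projection of $h$ onto $\{y:\|Vy\|_\infty\le t\}$, so $f_t$ is the gradient of half the squared distance to this convex set. Thus $f_t$ is 1-Lipschitz, and its Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$. Since $f_t$ is odd,
$$\mathbb E(e^Tf_t)^2\le\|e\|^2\quad\text{for every fixed }e\in\mathbb R^p. \tag{3.4}$$

Define $D(t)=\mathbb E\|f_t\|^2$ and $H(t)=\mathbb E\,h^Tf_t$. By (3.3),
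$$\tfrac12\|f_t\|^2=\max_w\left\{g^Tw-\tfrac12\|w\|_\Sigma^2-t\|w\|_1\right\}.$$
Hence $D$ is convex and nonincreasing, with $D'(t)=-2\,\mathbb E\|w_t\|_1$ almost everywhere. Gaussian integration by parts and (3.3) give
$$H(t)=\mathbb E\operatorname{tr}\nabla f_t=D(t)+t\,\mathbb E\|w_t\|_1 . \tag{3.5}$$

The first lemma shows that correlations cannot inflate an individual coefficient, however ill-conditioned the design is.

**Lemma 3.1.** *If $\Sigma_{jj}\le1$, then for all $t>0$ and $x\ge0$,*
$$\mathbb P(|w_{t,j}|>x)\le\exp(-t^2/2-tx).$$

*Proof.* Let $E=\{h:w_{t,j}(h)>x\}$, so that $-E=\{h:w_{t,j}(h)<-x\}$. Take $h\in E$ and $h'\in-E$, with coefficients $w,w'$, fits $f,f'$ and residuals $y,y'$.

We have $(Vy-Vy')_j=2t$, and the $j$th row of $V$ has norm at most one. Therefore $\|y-y'\|\ge2t$. Monotonicity of the subdifferential of the absolute value shows that every term of
$$(y-y')^T(f-f')=\sum_i(Vy-Vy')_i(w_i-w_i')$$
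is nonnegative. The $j$th term is at least $4tx$. Consequently
$$\|h-h'\|^2\ge\|y-y'\|^2+2(y-y')^T(f-f')\ge4u^2,\qquad u:=\sqrt{t^2+2tx}.$$
The open $u$-neighborhoods of $E$ and $-E$ are thus disjoint. They have equal measure, so each has measure at most $1/2$. Isoperimetry gives $\mathbb P(E)\le\Phi(-u)\le\frac12e^{-u^2/2}$. ∎

Integrating the tail gives
$$\mathbb E|w_{t,j}|^q\le2t^{-q}e^{-t^2/2}\qquad(1\le q\le2). \tag{3.6}$$

The condition on $\alpha$ in (A2) is equivalent to $\alpha<\tau(1-\alpha)$. We may therefore fix $\tau'\in(0,\tau)$ and $\alpha'>\alpha$ with $\alpha<\tau'(1-\alpha')$. Set
$$t_-=\sqrt{2\tau'(1-\alpha')L}.$$
Let $P$ be the projector onto $r$ leading eigenvectors of $\Sigma$. It commutes with $V$, and $\|(I-P)V\|^2\le K$. By (3.4), $\mathbb E\|Pf_t\|^2\le r$.

**Lemma 3.2.** *Under (A1) and (A2), $D(t_-)/n\to\infty$ and $D(2\sqrt L)\le n\varepsilon$.*

*Proof.* At $t=2\sqrt L$, (3.6) gives
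$$D(t)\le r+K\,\mathbb E\|w_t\|^2\le r+Kpe^{-2L}/L\le r+n/L.$$

Now let $t=t_-$ and $\tilde g=(I-P)g$. The variances $\sigma_j^2$ of the $\tilde g_j$ are at most one and sum to at least $(\tau-o(1))p$. Hence $J=\{j:\sigma_j^2\ge\tau'\}$ has at least $cp$ elements. Define $S\in\mathbb R^p$ by
$$S_j=\operatorname{sign}(\tilde g_j)\,\mathbf 1\{|\tilde g_j|/\sigma_j>(t+1)/\sqrt{\tau'}\}\quad(j\in J),$$
and $S_j=0$ otherwise. For $j\in J$, the probability that $S_j\neq0$ is $\pi=2\Phi(-(t+1)/\sqrt{\tau'})$. Thus
$$M:=\mathbb E\|S\|_1=\mathbb E\|S\|^2=|J|\pi=ne^{(\alpha'+o(1))L}.$$

Let $\Gamma$ be the correlation matrix of $(\tilde g_j)_{j\in J}$, so that $\|\Gamma\|\le K/\tau'$. By Hermite expansion, the covariance of $(S_j)_{j\in J}$ is $\sum_{k\ge1}c_k^2\Gamma^{\circ k}$, where $\sum_kc_k^2=\pi$ and $\Gamma^{\circ k}$ is the entrywise power. The Schur product theorem gives $\|\Gamma^{\circ k}\|\le\|\Gamma\|$. It follows that $p\,\mathbb E\|PS\|^2\le pr\pi K/\tau'\le CrKM$.

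Since $\tilde g=(I-P)V(y_t+f_t)$ and $\|Vy_t\|_\infty\le t$,
$$(t+1)\|S\|_1\le S^T\tilde g\le t\|S\|_1+t\sqrt p\,\|PS\|+\sqrt K\,\|S\|\,\|f_t\| .$$
Taking expectations and applying the Cauchy–Schwarz inequality gives $\sqrt M\le C\sqrt{LrK}+\sqrt{KD(t)}$. Because $M/(KnL)\to\infty$, we conclude that $D(t)/n\to\infty$. ∎

By (3.5), $H(t)$ is the number of degrees of freedom of the fit. The next lemma shows that, apart from the $r$ leading directions, the energy of the fit is smaller than this by a factor of order $L$.

**Lemma 3.3.** *Under (A1) and (A2), for large $n$ and all $t\ge t_-$, we have $D(t)\le r+CH(t)/L$.*

*Proof.* Fix $q\in(1,2)$ such that $\zeta:=\tau'(1-\alpha')/q-\alpha>0$. Let $\rho^2=(q-1)/(q+1)$, so that $2/(1+\rho^2)=1+1/q$. Hypercontractivity, Hölder's inequality and (3.6) give
$$\|T_\rho w_{t,j}\|_{L^2}^2\le\|w_{t,j}\|_{L^1}\|w_{t,j}\|_{L^q}\le2e^{-t^2/(2q)}\,\mathbb E|w_{t,j}| .$$
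Put $F=(I-P)Vw_t=(I-P)f_t$. Summing over $j$ and using $\mathbb E\|w_t\|_1\le H(t)$, we obtain
$$\sum_k\rho^{2k}\,\mathbb E\|F_k\|^2\le2Ke^{-t^2/(2q)}H(t)\le2e^{-\zeta L}H(t).$$
On the other hand,
$$\sum_kk\,\mathbb E\|F_k\|^2\le\mathbb E\operatorname{tr}\big((\nabla f_t)^2\big)\le\mathbb E\operatorname{tr}\nabla f_t=H(t).$$
Use the first bound for $k\le k_0:=\zeta L/(4\log(1/\rho))$ and the second for $k>k_0$. This gives
$$\mathbb E\|F\|^2\le\big(2e^{-\zeta L/2}+1/k_0\big)H(t)\le CH(t)/L.$$
Adding $\mathbb E\|Pf_t\|^2\le r$ completes the proof. ∎

**Lemma 3.4.** *Under (A1) and (A2), there is a deterministic $t\in[t_-,2\sqrt L]$ such that w.h.p.*
$$\|f_t\|^2\le Cn\varepsilon,\qquad t\|w_t\|_1\ge cn .$$

*Proof.* By Lemma 3.2 and continuity, there are $t<t'$ in $[t_-,2\sqrt L]$ with $D(t)=32n\varepsilon$ and $D(t')=2n\varepsilon$. On $[t,t']$ we have $D\ge2r$, so Lemma 3.3 gives $H\ge cLD$ there. By (3.5), for large $n$ and almost every $u\in[t,t']$,
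$$-uD'(u)=2\big(H(u)-D(u)\big)\ge cLD(u).$$
Integration gives $cL\log(t'/t)\le\log16$. Hence $t'-t\le Ct/L\le Ct\varepsilon$.

The norms $\|f_t\|$ and $\|f_{t'}\|$ have variance at most one, and $n\varepsilon\to\infty$. They are therefore asymptotic in probability to $\sqrt{32n\varepsilon}$ and $\sqrt{2n\varepsilon}$. Apply the inequality in (3.3) at level $t'$ to $w_t$, and compare it with the equality at level $t$. W.h.p. this gives
$$(t'-t)\|w_t\|_1\ge\|f_t\|^2-\|f_t\|\,\|f_{t'}\|\ge cn\varepsilon .$$
Both claims follow. ∎

### 3.3 The $\ell_1$-Norm on the Zero-Variance Subspace

This subsection concerns only an $m\times p$ standard Gaussian matrix $G$ with $m=n-O(1)$, and the subspace
$$\mathcal N=\{w:GVw=\sqrt m\,a(w)e_1\text{ for some }a(w)\in\mathbb R\}.$$
By Lemma 2.1, $\operatorname{Null}(W)$ has this form. For $w\in\mathcal N$, put
$$R(w)=\sqrt{\|w\|_\Sigma^2+a(w)^2}.$$

We use Gordon's comparison inequality [11] in the form of [19, Theorem 3]. Let $\mathcal Y,\mathcal U$ be compact, let $F$ be continuous, and let $h'\sim N(0,I_m)$ be independent of $h$. Set
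$$\Psi=\min_{y\in\mathcal Y}\max_{u\in\mathcal U}\{u^TGy+F(y,u)\},\qquad\psi=\min_{y\in\mathcal Y}\max_{u\in\mathcal U}\{\|y\|u^Th'-\|u\|h^Ty+F(y,u)\}.$$
Then $\mathbb P(\Psi<x)\le2\mathbb P(\psi\le x)$ for all $x$. If both sets are convex and $F$ is convex-concave, then also $\mathbb P(\Psi>x)\le2\mathbb P(\psi\ge x)$.

**Lemma 3.5.** *Assume (A1). Let $T\subset\mathbb R^p$ be a deterministic compact set, let $a$ be a continuous function of $Vw$ on $T$, and put $R_a(w)=(\|w\|_\Sigma^2+a^2)^{1/2}$.*

*(a) If w.h.p. $g^Tw<(1-\varepsilon_0)\sqrt m\,R_a(w)$ for all $w\in T$, then w.h.p. no $w\in T$ satisfies $GVw=\sqrt m\,ae_1$.*

*(b) Suppose that $T$ is convex and $a$ is constant. If w.h.p. $g^Tw\ge(1+\varepsilon_0)\sqrt m\,R_a(w)$ for some $w\in T$, then w.h.p. some $w\in T$ satisfies $GVw=\sqrt m\,ae_1$.*

*Proof.* Take $\mathcal Y=VT$, let $\mathcal U$ be the unit ball, and let $F=-\sqrt m\,au_1$. Then
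$$\Psi=\min_{w\in T}\|GVw-\sqrt m\,ae_1\|,\qquad\psi=\min_{w\in T}\Big(\big\|\,\|w\|_\Sigma h'-\sqrt m\,ae_1\big\|-g^Tw\Big)_+ .$$
Since $\varepsilon_0\sqrt m\to\infty$, both singular values of the matrix $[h'/\sqrt m,\ e_1]$ lie in $[1-\varepsilon_0,1+\varepsilon_0]$ w.h.p. Hence w.h.p. $\psi>0$ in case (a) and $\psi=0$ in case (b). Let $x\downarrow0$ in the comparison inequalities. ∎

**Lemma 3.6.** *Assume (A1). Let $t>0$ and $k\geq 0$ be deterministic sequences with $\|f_t\|\le k\sqrt m$ w.h.p. Then w.h.p. every $w\in\mathcal N$ satisfies*
$$\frac t{\sqrt m}\|w\|_1\ge(1-3\varepsilon_0)R(w)-k\,d(w).$$

*Proof.* Let
$$T=\left\{w:\ \|w\|_\Sigma\le1,\ \ t\|w\|_1/\sqrt m+k\,d(w)\le1-3\varepsilon_0\right\}.$$
By (3.4), $|f_t^TV\beta|\le\varepsilon_0\sqrt m$ w.h.p. Then (3.3) gives, for all $w\in T$,
$$g^Tw\le t\|w\|_1+\|f_t\|\,d(w)+|f_t^TV\beta|\le(1-2\varepsilon_0)\sqrt m .$$
Apply Lemma 3.5(a) with $a=\pm(1-\|w\|_\Sigma^2)^{1/2}$. W.h.p. $T$ contains no $w\in\mathcal N$ with $R(w)=1$. The claim follows by homogeneity. ∎

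**Proposition 3.1.** *Assume (A1) and (A2). Let $\theta=t/\sqrt m$, with $t$ from Lemma 3.4.*

*(i) W.h.p. every $w\in\mathcal N$ satisfies $\theta\|w\|_1\ge(1-3\varepsilon)R(w)-C\sqrt\varepsilon\,d(w)$.*

*(ii) Let $(v_0,a)\in\mathbb R^p\times\mathbb R$ be deterministic, and put $\bar R^2=\|v_0\|_\Sigma^2+a^2$. W.h.p. there is $w\in\mathcal N$ with $a(w)=a$ and*
$$\|w-v_0\|_\Sigma\le C\sqrt\varepsilon\,\bar R,\qquad|b(w-v_0)|\le C\varepsilon\bar R,\qquad\theta\|w-v_0\|_1\le(1+C\varepsilon)\bar R .$$

*Proof.* Part (i) follows from Lemmas 3.4 and 3.6.

For (ii), we may assume that $\bar R=1$. Let $C_1$ be a constant to be chosen, and put
$$v=\frac{(1+C_1\varepsilon)\sqrt m}{t\|w_t\|_1}\,w_t .$$
By Lemma 3.4, the scalar factor is w.h.p. at most $C/\sqrt n$. Here and below $C$ does not depend on $C_1$, because $C_1\varepsilon\le1$ for large $n$. Lemma 3.4 and (3.4) show that w.h.p.
$$\|v\|_\Sigma^2\le C\varepsilon,\qquad|b(v)|\le C\varepsilon,\qquad\theta\|v\|_1\le1+C_1\varepsilon, \tag{3.7}$$
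and also $|v_0^T\Sigma v|\le C\varepsilon$. Therefore $R_a(v_0+v)\le1+C\varepsilon$.

On the other hand, $|g^Tv_0|\le\varepsilon\sqrt m$ w.h.p., and $g^Tw_t\ge t\|w_t\|_1$. Hence
$$g^T(v_0+v)\ge\big(1+(C_1-1)\varepsilon\big)\sqrt m .$$
For large enough $C_1$, Lemma 3.5(b) applies to the deterministic convex set of all points $v_0+v$ with $v$ satisfying (3.7). ∎

### 3.4 Proof of Theorem 3.1

We first record an elementary implication. If $R^2=R_0^2+Q^2$ with $R,R_0>0$ and $Q\ge0$, and if $0\le x\le C$, then for large $n$
$$(1-3\varepsilon)R-C\sqrt\varepsilon\,Q\le(1+x)R_0\quad\Longrightarrow\quad Q^2\le C'(\varepsilon+x)R_0^2. \tag{3.8}$$
Indeed, $Q\le R$ gives $R\le CR_0$, so $R-R_0=Q^2/(R+R_0)\ge cQ^2/R_0$. Substituting this leaves $cQ^2\le C\sqrt\varepsilon\,QR_0+C(\varepsilon+x)R_0^2$, which proves (3.8).

Multiply the feasible set of (1.2) by $\Delta$. By Lemma 2.1, it becomes
$$\mathcal F=\{w\in\mathcal N:\ b(w)+\omega a(w)=1\}.$$
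The point of the line $b+\omega a=1$ nearest the origin is $(b_0,a_0)=(1,\omega)/(1+\omega^2)$. Its norm is $R_0=\sqrt{b_0}\ge c$. For $w\in\mathcal F$, Pythagoras' theorem gives
$$R(w)^2=R_0^2+Q(w)^2,\qquad Q(w)^2:=\|w-b_0\beta\|_\Sigma^2+(a(w)-a_0)^2\ge d(w)^2 .$$

Let $\beta'$ attain the minimum in (A3), and put $\beta''=\beta'/b(\beta')$. Since $|b(\beta')-1|\le\sqrt A$ and $\theta\le C\sqrt{L/n}$, we have $b(\beta'')=1$ and $d(\beta'')^2+\theta\|\beta''\|_1\le CA$.

Apply Proposition 3.1(ii) to $(b_0\beta'',a_0)$, for which $\bar R\le(1+CA)R_0$. The resulting vector satisfies $b+\omega a=1+O(\varepsilon)$. After rescaling it, we find that w.h.p. $\mathcal F$ is nonempty and
$$\min_{w\in\mathcal F}\theta\|w\|_1\le\big(1+C(\varepsilon+A)\big)R_0 .$$
For every rescaled $\eta$-solution $w$, Proposition 3.1(i) and (3.8) now give $Q(w)^2\le C(\varepsilon+A+\eta)$.

Finally, $\|\beta'\|_1\ge\|\beta'\|_\Sigma\ge1/2$, so $\varepsilon_0\le2A$. Both assertions of the theorem follow from
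$$\operatorname{err}(w)\le4\|w/b_0-\beta\|_\Sigma^2\le4Q(w)^2/b_0^2 .\qquad∎$$

## 4 Extension to Basis Pursuit with Correlated Designs

Proposition 3.1 applies equally to regression. Let $X$ have $n$ independent $N(0,\Sigma)$ rows, and let $Y=X\beta^*+e$, where $e$ is a fixed vector of norm $\sigma\sqrt n>0$. Noise independent of $X$ is covered by conditioning.

**Theorem 4.1.** *Assume (A1) and (A2), and suppose that $A^*:=\sigma^{-1}\|\beta^*\|_1\sqrt{L/n}\le1$. Then w.h.p. every solution $\hat\beta$ of $\min\{\|w\|_1:Xw=Y\}$ satisfies*
$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\sigma^2\left(\frac1{\log(p/n)}+\frac rn+\sqrt{\frac Ln}+A^*\right).$$

*Proof.* After a rotation of $\mathbb R^n$, the interpolators are the vectors $\beta^*+v$ with $v\in\mathcal N$ and $a(v)=\sigma$, where $m=n$. Any $\beta$ with $\|\beta\|_\Sigma=1$ may be used to define $b$ and $d$. Proposition 3.1(ii), applied to $(0,\sigma)$, yields such a vector $v$ with $\theta\|v\|_1\le(1+C\varepsilon)\sigma$. By the triangle inequality, $\hat v=\hat\beta-\beta^*$ satisfies
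$$\theta\|\hat v\|_1\le\theta\|v\|_1+2\theta\|\beta^*\|_1\le(1+C\varepsilon+CA^*)\sigma.$$
Apply Proposition 3.1(i) and (3.8) with $R_0=\sigma$ and $Q=\|\hat v\|_\Sigma$. ∎

## 5 Limits of Penalized Zero-Variance Discriminant Analysis

### 5.1 Sharpness of the Correlation Threshold

**Theorem 5.1.** *Fix $\tau\in(0,1]$ and $\alpha\in(\tau/(1+\tau),1)$, and let $L\to\infty$ with $L=o(n)$. There are correlation matrices $\Sigma$ satisfying (3.1) with $r\le1$, and with $r=0$ if $\tau=1$, for which the following holds. If $\beta=e_1$ and $\omega$ is bounded, then w.h.p. every solution of (1.2) has $\operatorname{err}(w)\ge c$. Likewise, basis pursuit with $\beta^*=0$ has $\|\hat\beta\|_\Sigma^2\ge c\sigma^2$ w.h.p.*

In the construction, most features are duplicates of one another. A small family of features spanning only $O(n)$ dimensions then offers a cheaper way to interpolate, at the cost of a large variance.

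*Proof.* Choose $\kappa\in(\tau/(1+\tau),\alpha)$. Since $\tau(1-\kappa)<\kappa$, there are constants
$$\sqrt{2\tau(1-\kappa)}=c_0<c_1<c_2<\sqrt{2\kappa}.$$
Put $t_i=c_i\sqrt L$, $k=\lceil(p/n)^\kappa\rceil$ and $\ell=M_0n$, where the integer $M_0$ satisfies $(1-c_1/c_2)\sqrt{M_0}>3$. Note that $k\ell=o(p)$.

We define $\Sigma$ as the covariance of a vector $g=U\chi$, where $\chi$ is standard Gaussian and consists of blocks $g_1\in\mathbb R$, $\zeta\in\mathbb R^\ell$ and scalars $\zeta'_0,\zeta'_1,\dots$

- The first coordinate of $g$ is $g_1$.
- The next $k\ell$ coordinates are $u_j^T\zeta$, for unit vectors $u_j\in\mathbb R^\ell$.
- The remaining coordinates form at most $p/k+1$ groups of size at most $k$. All coordinates of the $i$th group equal $\sqrt\tau\,\zeta_i'+\sqrt{1-\tau}\,\zeta_0'$.

For the moment, draw the $u_j$ independently and uniformly from the sphere. The standard norm bound for matrices with independent isotropic sub-Gaussian rows [20, Theorems 3.4.6 and 4.6.1] gives $\|\sum_ju_ju_j^T\|\le Ck$ w.h.p. Then $\Sigma$ is the sum of a matrix of norm at most $Ck$ and a positive semidefinite matrix of rank at most one and trace at most $(1-\tau)p$. This proves (3.1).

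*Step 1: an inexpensive vector.* The variable $\sqrt\ell\,u_j^T\zeta/\|\zeta\|$ has density proportional to $(1-x^2/\ell)^{(\ell-3)/2}$. Since $t_2^2=o(\ell)$, it lies in $[t_2,t_2+1]$ with probability $e^{-(1+o(1))t_2^2/2}\gg1/k$. Thus w.h.p. at least $\ell$ indices $j$ have this property. Let $v$ be the indicator vector of the first $\ell$ of them.

Given $\zeta$ and all the products $u_j^T\zeta$, the components of the $u_j$ orthogonal to $\zeta$ are independent, centered and of norm at most one. Therefore
$$\|v\|_1=\ell,\qquad g^Tv\ge(1-o_P(1))\ell t_2,\qquad\|v\|_\Sigma^2\le\ell(t_2+1)^2+O_P(\ell).$$
By the choice of $M_0$, w.h.p. there is a nonzero $v$ with
$$b(v)=0,\qquad g^Tv\ge t_1\|v\|_1+3\sqrt n\,\|v\|_\Sigma . \tag{5.1}$$
By Fubini's theorem, we can fix the $u_j$ so that (3.1) holds and (5.1) still holds w.h.p.

Scale $v$ so that $t_1\|v\|_1=(1+2\varepsilon_0)\sqrt m\,R_0$. Since $|b_0g_1|\le\varepsilon_0\sqrt m\,R_0$ w.h.p.,
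$$g^T(b_0e_1+v)\ge(1+\varepsilon_0)\sqrt m\,(R_0+\|v\|_\Sigma)\ge(1+\varepsilon_0)\sqrt m\,R_{a_0}(b_0e_1+v).$$
Apply Lemma 3.5(b) with $a=a_0$ and
$$T=\{w:\ b(w)=b_0,\ t_1\|w-b_0e_1\|_1\le(1+2\varepsilon_0)\sqrt m\,R_0\}.$$
As $t_1=o(\sqrt n)$, we obtain w.h.p.
$$\min_{w\in\mathcal F}\|w\|_1\le(1+o(1))\sqrt m\,R_0/t_1 . \tag{5.2}$$

*Step 2: accurate vectors cost more.* Form $\chi'$ from $\chi$ by setting $g_1,\zeta,\zeta_0'$ to zero and clipping every other coordinate at magnitude $t_0/\sqrt\tau$. Then $\|U\chi'\|_\infty\le t_0$. For a standard normal variable $z$ and $u\geq0$ we have $\mathbb E(|z|-u)_+^2\le e^{-u^2/2}$. Hence
$$\mathbb E\|\chi-\chi'\|^2\le\ell+2+(p/k+1)e^{-(1-\kappa)L}\le Cn .$$
The norm $\|\chi-\chi'\|$ is 1-Lipschitz in $\chi$, and $\|U^Tw\|=\|w\|_\Sigma$. Thus w.h.p. $g^Tw\le t_0\|w\|_1+C\sqrt n\,\|w\|_\Sigma$ for all $w$. The probability of this event depends only on the law of $g$, so (3.3) gives $\|f_{t_0}\|\le C\sqrt n$ w.h.p.

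For a minimizer $w\in\mathcal F$, Lemma 3.6, the bound (5.2) and $R_0\le R(w)$ imply
$$(1-o(1))R(w)-C\,d(w)\le(c_0/c_1+o(1))R(w).$$
Therefore $d(w)\ge cR(w)\ge c\|w\|_\Sigma$, and $\operatorname{err}(w)\ge c^2$. For basis pursuit, repeat the argument with $\mathcal F=\{w\in\mathcal N:a(w)=\sigma\}$ and $(b_0,a_0,R_0)=(0,\sigma,\sigma)$. ∎

### 5.2 Sharpness of the Rate

The next bound holds for every covariance matrix. It is an analogue of the lower bound of Chatterji and Long [9] for sparse interpolation in regression.

**Theorem 5.2.** *Let $n\le s\le p$. W.h.p. every $w\in\operatorname{Null}(W)$ with at most $s$ nonzero entries satisfies*
$$\operatorname{err}(w)\ge\frac{cn}{s\log(ep/s)}.$$

*Proof.* We may assume that $\|w\|_\Sigma=1$. Let $G'$ consist of the last $m-1$ rows of $G$. Since $G'Vw=0$,
$$|b(w)|\,\|G'V\beta\|=\|G'V(w-b(w)\beta)\| .$$
The vector $V(w-b(w)\beta)$ lies in one of at most $(ep/s)^s$ fixed subspaces of dimension at most $s$. On each of them, the norm of $G'$ exceeds $\sqrt n+\sqrt s+u$ with probability at most $e^{-u^2/2}$ [20]. Take $u=2\sqrt{s\log(ep/s)}$ and a union bound. Since $\|G'V\beta\|\ge\sqrt n/2$ w.h.p., we obtain
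$$n\,b(w)^2\le Cs\log(ep/s)\,d(w)^2.$$
The claim follows from $b(w)^2+d(w)^2=1$ and $\operatorname{err}(w)\ge d(w)^2$. ∎

A basic solution of (1.2) has at most $n-1$ nonzero entries. Under (A1)–(A3), its error therefore has exact order $1/\log(p/n)$ whenever $r/n+A=O(1/L)$.

### 5.3 Inconsistency of Global Maximizers

We return to the nonconvex problem (1.1). By (2.1), a nonzero stationary point satisfies
$$w^TBw=\gamma\|w\|_1+\nu\|w\|^2>0. \tag{5.3}$$
Since $-w$ is also stationary, we always choose the sign for which $\hat\delta^Tw>0$.

**Theorem 5.3.** *Assume (A1), bounded $\omega$, $c\le\lambda_p\le\lambda_1\le C$, and $\|\beta\|_1+\|\Sigma\beta\|_1=o(\sqrt{n/L})$. Suppose that the Euclidean angle between $\beta$ and $\mu_1-\mu_2$ is bounded away from zero. For every $\eta>0$ there is $c_\eta>0$ such that the following holds w.h.p., simultaneously for all $\gamma>0$.*

*Every nonzero stationary point of (1.1) with $\operatorname{err}(w)\le c_\eta$ has negative objective value and is a positive multiple of an $\eta$-solution of (1.2). In particular, the error of every global maximizer is bounded away from zero.*

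*Proof.* The hypotheses imply (A2) and (A3). Let $u$ be the component of $\beta$ orthogonal to $\Sigma\beta$ in the Euclidean sense, scaled so that $\|u\|_\Sigma=1$. Then
$$b(u)=0,\qquad\beta^Tu\ge c,\qquad\theta(\|\beta\|_1+\|u\|_1)\to0.$$

Proposition 3.1(ii) holds for every sequence of targets, so its failure probability tends to zero uniformly in the target. We may therefore choose finite sets $\mathcal Z_n$ that become dense in the unit sphere of $\mathbb R^3$, such that w.h.p. it holds for all targets $(z_1\beta+z_2u,z_3)$ with $z\in\mathcal Z_n$. Let $\mathcal E_n$ be the event on which this holds, together with Proposition 3.1(i) and Theorem 3.1.

Take any subsequence of $n$, any outcomes in $\mathcal E_n$, and any nonzero stationary points with $\operatorname{err}(w)\to0$. It suffices to show that these points eventually satisfy the conclusion.

Rescale $w$ so that $w\in\mathcal F$, and put $\bar w=w/\|w\|_\Sigma$. Multiplying (2.1) by $\theta/\gamma$ and using (2.2), we find $\kappa>0$ and $\bar\nu\ge0$ such that
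$$\kappa\big(b(v)+\omega a(v)\big)-\bar\nu\,\bar w^Tv\le\theta\|v\|_1\quad\text{for all }v\in\mathcal N, \tag{5.4}$$
with equality at $v=w$. Define
$$q=\big(\kappa-\bar\nu\,\bar w^T\beta,\ -\bar\nu\,\bar w^Tu,\ \kappa\omega\big)\in\mathbb R^3 .$$
Testing (5.4) on the vectors supplied by Proposition 3.1(ii) gives $\|q\|\le1+o(1+\kappa+\bar\nu)$. Since $\|\bar w-\beta\|\to0$, we have $|q_2|\ge c\bar\nu$, and also $\kappa\le|q_1|+C\bar\nu$. Thus $\kappa+\bar\nu\le C\|q\|$. It follows that $\kappa$ and $\bar\nu$ are bounded and $\|q\|\le1+o(1)$.

Now use the equality at $v=w$, together with $d(w)=o(R(w))$ and Proposition 3.1(i):
$$(1-o(1))R(w)\le\theta\|w\|_1=q_1b(w)+q_3a(w)+o(R(w)).$$
By the Cauchy–Schwarz inequality, $q_1^2+q_3^2\ge1-o(1)$. Hence $q_2\to0$, and so $\bar\nu\to0$.

By (5.3), the original point has nonnegative objective value only if $\bar\nu\,\bar w^Tw\ge\theta\|w\|_1$. This is eventually impossible, because the left side is $o(\|w\|_\Sigma)$ and the right side is at least $(1-o(1))\|w\|_\Sigma$.

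Finally, let $w^*$ minimize the $\ell_1$-norm on $\mathcal F$. It is bounded by Theorem 3.1, and $\theta\|w^*\|_1\ge c$ by Proposition 3.1(i). Applying (5.4) at $w$ and at $w^*$ gives
$$\theta\|w\|_1\le\kappa\le\theta\|w^*\|_1+o(1).$$
Thus $\|w\|_1\le(1+\eta)\|w^*\|_1$ eventually. The last assertion holds because the zero vector is feasible in (1.1) and has objective value zero. ∎

### 5.4 Commentary

In the setting of Theorem 5.3, Theorems 3.1 and 5.3 together give a characterization. A sequence of stationary points is consistent if and only if, after scaling, it solves (1.2) asymptotically. The angle condition excludes only the case in which the mean difference is already close to the Bayes direction.

Rounding is essential in Corollary 3.2. If $\Sigma$ is nonsingular, any $n-2$ columns of $G'V$ are almost surely linearly independent. Every nonzero zero-variance vector then uses at least $n-1$ features.

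Both covariance families simulated in [3] satisfy (A2). Autoregressive blocks have bounded spectrum, and constant correlation $\varrho<1$ corresponds to $r=1$ and $\tau=1-\varrho$. Lemma 2.1 also suggests why the zero-variance methods outperformed their competitors on multivariate Cauchy data in [3]. For such data $\mathbb E\xi^{-2}=1$, so the effective sample sizes $N_l$ are asymptotically the same as for Gaussian data. Those experiments have $p/n\le10$, so the comparison is only qualitative.

Deterministic weights and an orthogonal dictionary in (1.2) amount to a change of $\Sigma$. Weights estimated with uniformly small relative error are covered by the parameter $\eta$. For a fixed number $k$ of classes with pooled $W$, the proof of Lemma 2.1 applies to each pair of classes with $m=n-k+1$. Theorem 3.1 then holds for each pairwise Bayes direction.

## 6 Conclusions

Exact zero within-class variance is compatible with Bayes consistency and with recovery of almost all relevant features, even for strongly correlated and heavy-tailed data. For standardized features, the worst-case limit on the eigenvalues is $\sqrt{p/n}$, up to arbitrarily small changes in the exponent. The price of interpolation is an error of order $1/\log(p/n)$. These guarantees belong to the linear program (1.2), and they fail for global maximizers of (1.1).

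Several questions remain. We have not treated the critical exponent $\alpha=\tau/(1+\tau)$ or identified the leading constant in the rate. Above the threshold, we show that some correlation matrices cause failure, but we do not determine which ones. It would also be useful to extend Lemma 3.1 and its consequences beyond Gaussian scale mixtures.
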